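# The Laplacian Spectrum Modulo One of Graphs Sampled from Graphons with Non-Flat Degree Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian eigenvalues of a large graph sampled from a graphon are known to follow its degrees. We ask whether they retain a trace of the fact that degrees are integers. For randomly sampled graphs, we prove that the normalized eigenvalues and the fractional parts of the unnormalized ones have a deterministic joint limit law, and we compute all its Fourier coefficients. The $k$-th coefficient is a finite sum over graphs with at most $k$ vertices, built from boundary values of the resolvent of the graphon Laplacian. When the degree function is strictly monotone, the law of the fractional parts is non-uniform at almost every level of the spectrum. The law also separates some graphons that have equal degree functions and unitarily equivalent Laplacians. Throughout, the graphon is assumed piecewise Lipschitz, with a degree function whose derivative is nonzero almost everywhere.

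## 1 Introduction

Graphons describe large dense networks, and the Laplacian matrix governs many dynamics on such networks. It is therefore useful to know which features of a graphon appear in the Laplacian spectrum of its samples.

At leading order, the answer is the degree function. Vizuete, Garin and Frasca [1], [2] approximate the eigenvalues of a sample on $N$ vertices, divided by $N$, by the degree function of the graphon. Isolated eigenvalues were treated in [3]. For general graphs, the proximity of eigenvalues and degrees was studied in [4], [5]. Before normalization, the root-mean-square error in these bounds is of order $\sqrt N$ or larger. The global limit theorems of [6] and the cavity computations of [7] also work at scales much larger than one.

Degrees, however, are integers. *How are the Laplacian eigenvalues distributed modulo one?* Two extremes are known. Threshold graphs have integer Laplacian spectra [8]. For dense Erdős–Rényi graphs, the local law of Huang and Landon [9] makes the eigenvalue density flat at unit scale, so the fractional parts are uniform.

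This paper answers the question for piecewise Lipschitz graphons whose degree function has nonzero derivative almost everywhere. Theorem 1 gives the limit law exactly. For a strictly monotone degree function the law is non-uniform at almost every level, and it is not a point mass where the graphon is strictly between 0 and 1 on the diagonal (Corollary 1). It contains information that is absent from the degree function and from the spectrum of the graphon Laplacian (Proposition 2). To our knowledge, even the existence of this law is new.

In our setting, the gaps between degrees and the off-diagonal entries both have order one. This is the critical scaling of the Rosenzweig–Porter model [10], in which there is no small parameter. The closest exact result we know is Johansson's [11], for an equally spaced diagonal plus a Gaussian unitary matrix. Here there is no determinantal structure, and the diagonal is a function of the other entries. We borrow the idea of computing averages by moving into the complex plane from Lloyd [12] and from Aizenman and Warzel [13]. For a function that is only periodic, that idea determines the constant Fourier mode. We obtain the other modes from a recursion that adds one vertex at a time.

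Section 2 sets up the objects. Section 3 states and proves the main result, Section 4 works out two examples, and Section 5 concludes.

## 2 Graphs and Graphons

### 2.1 Graphons and sampled graphs

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Write $w_x=W(x,\cdot)$, $d(x)=\int w_x$ and $\langle f,g\rangle=\int fg$. Let $T_W$ be the integral operator with kernel $W$, and let $\mathcal L=d-T_W$ be the Laplacian on $L^2[0,1]$. We always assume:

**(A)** There is a partition of $[0,1]$ into finitely many intervals such that $W$ is $\Lambda$-Lipschitz on each product of two of them, and $d'(x)\ne0$ for almost every $x$.

To sample $G_N$, draw independent uniform positions $X_1,\dots,X_N$ and join $i\neq j$ independently with probability $W(X_i,X_j)$. Let $A_N$ be the adjacency matrix, $d_j$ the degrees, and $L_N$ the Laplacian, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Put $\mu_j=\lambda_j/N$. The spectral measure $\nu_j$ of $L_N-d_j$ at the basis vector $e_j$ satisfies
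$$\int t^2\,\nu_j(dt)=d_j\le N.\tag{1}$$

### 2.2 Boundary values of the graphon resolvent

For $\omega$ in the upper half-plane $\mathbb H$, define
$$\tau_\omega(x,x')=\langle w_x,(\mathcal L-\omega)^{-1}w_{x'}\rangle,\qquad \beta_\omega(x)=\int_0^1\frac{W(x,y)(1-W(x,y))}{d(y)-\omega}\,dy .$$

**Definition 2.1.** A level $E\in\mathbb R$ is *regular* if:

- (a) $E$ is not a value or a one-sided limit of $d$ at an endpoint of the partition;
- (b) each $x\in\mathcal X_E:=d^{-1}(E)$ is a Lebesgue point of $d'$ with $d'(x)\neq0$, and $0<w_x<1$ on a set of positive measure;
- (c) for all $x,x'\in\mathcal X_E$, the functions $\tau_\omega(x,x')$ and $\beta_\omega(x)$ have finite nontangential limits $\tau_E(x,x')$ and $\beta_E(x)$ as $\omega\to E$.

**Lemma 1.** *Almost every $E$ is regular, and $d(x)$ is regular for almost every $x$. At a regular level, $\mathcal X_E$ is finite and $|d(y)-E|\ge c\operatorname{dist}(y,\mathcal X_E)$ for some $c>0$, where the distance to the empty set is taken to be 1.*

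*Proof.* For almost every $x$, the derivative $\partial_1W(x,y)$ exists for almost every $y$ and integrates to $d'(x)\ne0$. It vanishes where $W\in\{0,1\}$. So the points $x$ violating (b) form a null set, whose image under $d$ is null.

For (c) we use the Birman–Entina theorem [14, §6.1]: if $H$ is self-adjoint and $M$ is Hilbert–Schmidt, then $M^*(H-E-\mathrm i\eta)^{-1}M$ converges in norm as $\eta\downarrow0$, for almost every $E$. Let $\alpha_m$ be the midpoints of the intervals of the partition, and set
$$M(t,g)=t_0\mathbf 1+\sum_{m\ge1} t_mw_{\alpha_m}+\int_0^1 g(s)\,\partial_1W(s,\cdot)\,ds .$$
This operator is Hilbert–Schmidt, and its range contains $\mathbf 1$ and every $w_x$. Taking $H=\mathcal L$ and $H=d$ gives vertical limits for all $x,x'$ at once. Polarization and Lindelöf's theorem for Herglotz functions make the limits nontangential.

By (A) and the area formula, preimages of null sets under $d$ are null. The last assertion follows from (a), (b) and compactness. ∎

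Put $\rho_x=1/|d'(x)|$. By the area formula, $\rho(E)=\sum_{x\in\mathcal X_E}\rho_x$ is the density of $d(X_1)$.

For $\mathbf x\in\mathcal X_E^r$, with repetitions allowed, define the $r\times r$ matrix
$$S(\omega)_{ij}=\tau_\omega(x_i,x_j)+\delta_{ij}\beta_\omega(x_i).$$
Its imaginary part is positive semidefinite. Let $A^{\mathbf x}$ be the adjacency matrix of a random graph on $r$ vertices with independent edges of probabilities $W(x_i,x_j)$, and set
$$f_r(\mathbf x,\boldsymbol\zeta)=\mathbb E\big[(\operatorname{diag}\boldsymbol\zeta+A^{\mathbf x}+S(E))^{-1}\big]_{11}.$$
This rational function is holomorphic on $\mathbb H^r$. It is also bounded and holomorphic when all $|\zeta_i|$ are large, and it is symmetric in the pairs $(x_i,\zeta_i)$ with $i\ge2$.

### 2.3 Rooted samples

Fix a regular level $E$, and put $\varepsilon=N^{-1/8}$ and $\ell=N\varepsilon$. Constants may depend on $W$, $E$ and other fixed parameters, but not on $N$.

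For $\mathbf x\in\mathcal X_E^r$, let $\mathbb E_{\mathbf x}$ refer to the sample with $X_i=x_i$ for $i\le r$. These $r$ vertices are the *roots*, and their adjacency matrix is $A^{\mathbf x}$. Let $L^\circ$ be the Laplacian of the graph induced on the other vertices, and let $b_i\in\{0,1\}^{N-r}$ indicate the neighbors of root $i$ among them. Set
$$B=(b_1,\dots,b_r),\quad V=\operatorname{diag}\Big(\sum_i b_i\Big),\quad \Gamma=I+BB^T,\quad S_N(z)=B^T(L^\circ+V-z)^{-1}B .$$

**Lemma 2.** *Uniformly in $\omega\in\mathbb H$ and $t\ge\ell$, with $\eta=\min(1,\operatorname{Im}\omega)$,*
$$\mathbb E_{\mathbf x}\|S_N(N\omega)-S(\omega)\|\le CN^{-1/2}\eta^{-3},\tag{2}$$
$$\mathbb E_{\mathbf x}\operatorname{Im}\operatorname{tr}\big[\Gamma(L^\circ-NE-\mathrm it)^{-1}\big]\le C.\tag{3}$$

*Proof.* Fix a root $k$, let $g=(\mathcal L-\omega)^{-1}w_{x_k}$, and for $j>r$ put
$$\psi_j=\frac{b_{k,j}+T_Wg(X_j)}{d(X_j)-\omega}.$$
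Then $|\psi_j|\le2\eta^{-2}$ and $\mathbb E[\psi_j\mid X_j]=g(X_j)$. Entry $j$ of $(N^{-1}(L^\circ+V)-\omega)\psi-b_k$ equals
$$\Big(\frac{d_j}N-d(X_j)\Big)\psi_j-\Big(\frac1N\sum_{m>r}A_N(j,m)\psi_m-T_Wg(X_j)\Big).$$
Given $X_j$, the summands with $m\ne j$ are independent with mean $T_Wg(X_j)$. The entry therefore has second moment $O(\eta^{-4}/N)$. Hence $S_N(N\omega)_{ik}=N^{-1}b_i^T\psi+O(N^{-1/2}\eta^{-3})$ in $L^1$. The terms of $b_i^T\psi$ are independent with mean $S(\omega)_{ik}$, which proves (2).

The same argument applies with $V=0$. Since $S(E+\mathrm i\eta)$ is bounded, this handles the part $BB^T$ of (3). For the part $I$, we have $\mathbb E\|L^\circ-N\operatorname{diag}d(X_j)\|_F^2\le CN^2$, so
$$\mathbb E\operatorname{tr}(L^\circ-N\omega)^{-1}=\int_0^1\frac{dy}{d(y)-\omega}+O(N^{-1/2}\eta^{-2}).$$
By Lemma 1, the integral has bounded imaginary part on $\operatorname{Re}\omega=E$. ∎

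The next notion will give convergence in probability. A *weight* is a sequence of graph invariants $Y=Y_N(G)\in[0,1]$ that change by at most $C(n+\sqrt N)/N$ when $n$ edges at a single vertex are altered.

**Lemma 3.** *For every weight, $\mathbb E_{\mathbf x}[Y\mid A^{\mathbf x}]-\mathbb EY\to0$.*

*Proof.* Altering edges between roots changes $Y$ by $o(1)$. Moving each root to a uniform point of $I_i=[x_i-\varepsilon,x_i+\varepsilon]$ alters $O(\ell)$ edges on average under the monotone coupling. So the conditional expectation equals
$$\mathbb E\Big[Y\prod_{i\le r}\frac{\mathbf 1(X_i\in I_i)}{2\varepsilon}\Big]+o(1).$$
By invariance, we may average the product over all ordered $r$-tuples of distinct vertices. This average is nonnegative, has mean 1, and tends to 1 in probability because $\ell\to\infty$. It therefore tends to 1 in $L^1$. ∎

## 3 Main results on the spectrum modulo one

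### 3.1 The limit law

For $x_1$ such that $E=d(x_1)$ is regular, and for $k\ge1$, define
$$c_k(x_1)=\sum_{r=1}^k\frac{(-1)^{r-1}}{2\pi \mathrm i\,(r-1)!}\sum_{x_2,\dots,x_r\in\mathcal X_E}\rho_{x_2}\cdots\rho_{x_r}\sum_{\substack{q_1+\dots+q_r=k\\ q_i\ge1}}\oint\!\cdots\!\oint e^{-2\pi \mathrm i\,\mathbf q\cdot\boldsymbol\zeta}f_r(\mathbf x,\boldsymbol\zeta)\,d\boldsymbol\zeta .\tag{4}$$
The integrals run counterclockwise over sufficiently large circles.

**Theorem 1.** *Assume (A). For every continuous $\varphi:[0,1]\to\mathbb R$ and every integer $k\ge1$,*
$$\frac1N\sum_{j=1}^N\varphi(\mu_j)\,e^{-2\pi \mathrm ik\lambda_j}\longrightarrow\int_0^1\varphi(d(x))\,c_k(x)\,dx\quad\text{in probability},$$
*and $|c_k|\le1$. Consequently, the empirical law of $(\mu_j,\lambda_j\bmod1)$ converges weakly, in probability, to a deterministic law.*

The coefficient $k=0$, with $c_0=1$, is the limit supplied by [1]. Evaluating the residue for $k=1$ gives
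$$c_1(x)=e^{2\pi \mathrm i\sigma(x)},\qquad \sigma(x)=\tau_{d(x)}(x,x)+\beta_{d(x)}(x).\tag{5}$$

If $d$ is injective, let $\xi$ be $\tau_{d(x)}(x,x)$ plus a Bernoulli variable of mean $W(x,x)$. For large $|\zeta_1|,|\zeta_2|$ we have $f_2=\sum_{n\ge0}\mathbb E[\xi^{2n}](\zeta_1+\sigma)^{-n-1}(\zeta_2+\sigma)^{-n}$. The residues sum to a Bessel function:
$$c_2(x)=e^{4\pi \mathrm i\sigma(x)}\big(1-2\pi\rho_x\,\mathbb E[\xi J_1(4\pi\xi)]\big).$$
The term $r=1$ of (4) alone would give a wrapped Cauchy law. The other terms account for groups of vertices with nearly equal degrees.

**Corollary 1.** *Assume (A). For almost every $x$,*
$$0<|c_1(x)|\le\exp\big(-2\pi^2\rho_xW(x,x)(1-W(x,x))\big).$$
*If $d$ is strictly increasing, then for every $\alpha\in(0,1)$,*
$$\frac1N\sum_{j\le\alpha N}e^{-2\pi \mathrm i\lambda_j}\longrightarrow\int_0^\alpha e^{2\pi \mathrm i\sigma(x)}dx\quad\text{in probability}.$$
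*This limit is nonzero for almost every $\alpha$. For such $\alpha$, the lowest $\alpha N$ eigenvalues are not equidistributed modulo one.*

*Proof.* Substitute $y=x+\eta s$ in $\operatorname{Im}\beta_{d(x)+\mathrm i\eta}(x)$. Fatou's lemma gives $\operatorname{Im}\beta_{d(x)}(x)\ge\pi\rho_xW(x,x)(1-W(x,x))$. Also $\operatorname{Im}\tau_{d(x)}(x,x)\ge0$, so (5) proves the first claim.

The law of $d(X_1)$ has no atoms, so Theorem 1 extends to $\varphi=\mathbf 1_{[0,d(\alpha)]}$. This function selects $\alpha N+o(N)$ eigenvalues, in probability. The limit is absolutely continuous in $\alpha$ with nonzero derivative almost everywhere, so its zero set is null. ∎

The decreasing case follows by reflecting $[0,1]$. The rest of the section proves Theorem 1.

### 3.2 Adding a root

For $\boldsymbol\zeta\in\mathbb H^r$ and $z\in\mathbb H$, let
$$K=A_N+\operatorname{diag}(\zeta_1,\dots,\zeta_r,z-d_{r+1},\dots,z-d_N),\qquad\phi=K^{-1}e_1 .$$
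The Schur complement formula gives
$$F_r(\boldsymbol\zeta;z):=\phi_1=\big[(\operatorname{diag}\boldsymbol\zeta+A^{\mathbf x}+S_N(z))^{-1}\big]_{11}.\tag{6}$$
Since $\sum_j\operatorname{Im}K_{jj}\,|\phi_j|^2\le|\phi_1|$, we have $|F_r|\le1/\operatorname{Im}\zeta_1$, and $\|\phi\|$ is bounded in terms of the imaginary parts of the arguments. For fixed $\boldsymbol\zeta$, (6) is Lipschitz in $S_N$ on the set $\operatorname{Im}S_N\succeq0$.

A *window* $\mathcal U$ is a sequence of integer intervals with endpoints $NE\pm\kappa\ell+O(1)$, where $\kappa>0$ is fixed. Given a window and a weight, define
$$m_r^N(\mathbf x,\boldsymbol\zeta;z)=\operatorname*{avg}_{u\in\mathcal U}\mathbb E_{\mathbf x}[Y F_r(\boldsymbol\zeta;u+z)].$$
Write $F^j_{r+1}$ for $F_{r+1}$ with vertex $j$ as the last root. The following proposition decouples the degree of that vertex from its neighborhood.

**Proposition 1.** *For $r\ge0$, $\mathbf x\in\mathcal X_E^r$, $\boldsymbol\zeta\in\mathbb H^{r+1}$ and $z\in\mathbb H$,*
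$$\frac1{|\mathcal U|}\mathbb E_{\mathbf x}\Big[Y\sum_{j>r:\ d_j\in\mathcal U}F^j_{r+1}(\boldsymbol\zeta;d_j+z)\Big]=\sum_{x\in\mathcal X_E}\rho_x\,m^N_{r+1}((\mathbf x,x),\boldsymbol\zeta;z)+o(1).\tag{7}$$
*The same holds after differentiating in $\zeta_{r+1}$, and also with $F$ replaced by 1 on both sides.*

We prove it by moving the new root slightly. Fix $x\in\mathcal X_E$ and put $h=C_0\varepsilon$, where $C_0$ is a constant. Sample a graph with roots $(\mathbf x,x)$, realizing the edges of the last root as $b_j=\mathbf 1[U_j<W(x,X_j)]$ with independent uniform $U_j$. Define
$$\Omega_j=\{t\in[0,1]:|t-W(x,X_j)|\le2\Lambda h\},\qquad J=\{j:U_j\in\Omega_j\}.$$
Let $\mathcal F$ be generated by the positions, this graph and the $U_j$.

For $j\in J$, draw $\tilde U_j$ afresh, uniformly in $\Omega_j$. For $j\notin J$, keep $\tilde U_j=U_j$. For $|v|\le1$, set
$$a_j(v)=\mathbf 1[\tilde U_j<W(x+hv,X_j)],\qquad\bar a_j(v)=\mathbb E[a_j(v)\mid\mathcal F],\qquad D(v)=\sum_ja_j(v).$$
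Outside $J$ we have $a_j=b_j$, and always $|\bar a_j'|\le\mathbf 1_{j\in J}$. Let $\mathsf v$ be independent and uniform on $[-1,1]$. Replacing $b$ by $a=a(\mathsf v)$ produces a sample whose last root is uniform on $[x-h,x+h]$ and has degree $D(\mathsf v)$.

**Lemma 4.** *Let $\mathcal W=\{u\in\mathbb Z:|u-NE|\le Nh|d'(x)|\}$. The expected total variation distance between the law of $D(\mathsf v)$ given $\mathcal F$ and the uniform law on $\mathcal W$ tends to zero.*

*Proof.* Let $\chi:\mathbb Z\to[-1,1]$ be $\mathcal F$-measurable, and choose $\Psi$ with $\Psi(n+1)-\Psi(n)=\chi(n)$. Russo's differentiation formula gives
$$\mathbb E[\Psi(D(1))-\Psi(D(-1))\mid\mathcal F]=\int_{-1}^1\sum_j\bar a_j'(v)\,\mathbb E[\chi(D(v)-a_j(v))\mid\mathcal F]\,dv .$$
All errors below are in $L^1$ and uniform in $\chi$. Since $D(\pm1)=NE\pm Nhd'(x)+o(\ell)$, the left side is $2Nhd'(x)\operatorname{avg}_{\mathcal W}\chi+o(\ell)$.

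Let $J_0=\{j\in J:|\Omega_j|=4\Lambda h\}$. On $J_0$ we have $\bar a_j\in[\frac14,\frac34]$, and $|J_0|\to\infty$ in probability by Definition 2.1(b). Given $\mathcal F$, the variable $D(v)-a_j(v)$ is a sum of independent Bernoulli variables. Its law is unimodal with largest atom $O((1+|J_0|)^{-1/2})$, and that atom bounds the total variation distance to its shift by one. Since $\mathbb E|J|^2=O(\ell^2)$, replacing $D(v)-a_j(v)$ by $D(v)$ costs $o(\ell)$.

Finally, $\mathbb E[\bar a_j'(v)\mid X_j]=h\,\partial_1W(x+hv,X_j)$. By independence, $\sum_j\bar a_j'(v)=Nhd'(x+hv)+O(\sqrt N)$ for almost every $v$. As $x$ is a Lebesgue point, the right side is $2Nhd'(x)\,\mathbb E[\chi(D(\mathsf v))\mid\mathcal F]+o(\ell)$. Comparing the two sides proves the lemma. ∎

**Lemma 5.** *Let $S_N$ and $\tilde S_N$ be the $(r+1)\times(r+1)$ matrices before and after the move. For fixed $z\in\mathbb H$, $(\tilde S_N-S_N)(D(\mathsf v)+z)\to0$ in probability.*

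*Proof.* There are now $r+1$ roots. We restrict all vectors to non-roots, so that $b=b_{r+1}$. Put
$$R_0=(L^\circ-u-z)^{-1},\qquad P_u=|R_0|,\qquad\|g\|_u^2=g^*P_ug .$$
Let $R=(L^\circ+V-u-z)^{-1}$, and let $\tilde R$ be its value after the move. The identity $R=R_0-R_0VR_0+R_0VRVR_0$ gives
$$|g^TRg'|\le C\|g\|_u\|g'\|_u,\qquad\|Rg\|\le C\|g\|_u,$$
and likewise for $\tilde R$. Moreover, $\tilde R-R=-\tilde R\operatorname{diag}(a-b)R$.

Apply Hoeffding's inequality given $\mathcal F$ and $\mathsf v$. With probability $1-o(1)$, every vector $\psi$ of an orthonormal eigenbasis of $L^\circ$ satisfies $|\psi^T(a-\bar a(\mathsf v))|\le\|\mathbf 1_J\psi\|\log N$. On this event, simultaneously for all $u$,
$$\|(\tilde S_N-S_N)(u+z)\|\le C\big(\Delta_u^2+\Delta_u\sqrt{\operatorname{tr}\Gamma P_u}\big),\tag{8}$$
where
$$\Delta_u^2=\log^2\!N\sum_{j\in J}(P_u)_{jj}+\|\bar a(0)-b\|_u^2+\int_{-1}^1\|\bar a'(v)\|_u^2\,dv+\sum_{k\le r+1}\|\mathbf 1_JRb_k\|^2 .$$
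The right side of (8) is $\mathcal F$-measurable. By Lemma 4, it suffices to show that its expectation, averaged over $u\in\mathcal W$, tends to zero.

For $\lambda\in[0,N]$,
$$\operatorname*{avg}_{u\in\mathcal W}\frac1{|\lambda-u-z|}\le\frac{C\log N}{|\lambda-NE|+\ell}\le C\log N\int_\ell^{4N}\frac{dt}{(\lambda-NE)^2+t^2}.$$
Together with (3), this yields
$$\|\operatorname{avg}P_u\|\le\frac{C\log N}{\ell},\qquad\operatorname{avg}\mathbb E\operatorname{tr}\Gamma P_u\le C\log^2N.\tag{9}$$

Let $\mathbb E_U$ integrate over the $U_j$ only. Each $j$ belongs to $J$ with probability at most $4\Lambda h$, so the first term of $\Delta_u^2$ contributes $O(h\log^4N)$.

If $g$ is $\bar a(0)-b$ or $\bar a'(v)$, its entries are independent under $\mathbb E_U$ and $|g_j|\le\mathbf 1_{j\in J}$. Therefore
$$\mathbb E_U\|g\|_u^2\le\|\mathbb E_Ug\|_u^2+Ch\operatorname{tr}P_u,\qquad\|\mathbb E_Ug\|^2\le CNh^2 .$$
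By (9), the second and third terms contribute $O(h\log^2N)$.

For the last term, let $\psi=Rb_k$, and let $\psi^{(j)}$ be the same vector after resampling $U_j$ on $[0,1]$. Their difference is a multiple of $Re_j$, with a coefficient of modulus at most $1+|\psi_j^{(j)}|$. Thus $|\psi_j|\le C|\psi^{(j)}_j|+C\|e_j\|_u$. Under $\mathbb E_U$, the vector $\psi^{(j)}$ has the law of $\psi$ and is independent of $\{j\in J\}$. Hence
$$\mathbb E_U\|\mathbf 1_J\psi\|^2\le Ch\,(\mathbb E_U\|\psi\|^2+\operatorname{tr}P_u)\le Ch\,\mathbb E_U\operatorname{tr}\Gamma P_u .$$

Altogether, $\operatorname{avg}\mathbb E\Delta_u^2\le Ch\log^4N$. By Cauchy–Schwarz and (9), the averaged expectation of the right side of (8) is $O(\sqrt h\log^3N)=o(1)$. ∎

*Proof of Proposition 1.* By exchangeability, the left side of (7) is $(N-r)/|\mathcal U|$ times the expectation of the term $j=r+1$. Take $C_0$ large. By Hoeffding's inequality and Lemma 1, we may restrict $X_{r+1}$ to the disjoint intervals $[x-h,x+h]$, $x\in\mathcal X_E$. We also have $\mathcal U\subset\mathcal W$ for each such $x$.

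Use the coupling above on each interval. With probability $1-O(h)$, the move alters no edge between roots. It changes $Y$ by $o(1)$ in probability, since $\mathbb E|J|=o(N)$. By (6) and Lemma 5, it also changes $F_{r+1}(\boldsymbol\zeta;D(\mathsf v)+z)$ by $o(1)$ in probability. All these quantities are bounded, so we may evaluate $Y$ and $F_{r+1}$ on the graph before the move.

Lemma 4 then shows that the interval contributes
$$\frac{2h(N-r)}{|\mathcal U|}\cdot\frac{|\mathcal U|}{|\mathcal W|}\,m_{r+1}^N+o(1)=\rho_x\,m^N_{r+1}+o(1).$$
The argument is unchanged with $F$ replaced by 1. Both sides of (7) are thus locally bounded holomorphic functions of $\boldsymbol\zeta$, and Vitali's theorem allows differentiation. ∎

### 3.3 A recursion for the Fourier modes

Fix a window and a weight. By Montel's theorem, every subsequence has a further subsequence along which $\mathbb EY\to\bar Y$ and all the $m_r^N$ converge locally uniformly. We work along such a subsequence. Each limit $m_r$ is bounded and 1-periodic in $z$, so
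$$m_r(\mathbf x,\boldsymbol\zeta;z)=\sum_{p\ge0}m_{r,p}(\mathbf x,\boldsymbol\zeta)\,e^{2\pi \mathrm ipz},\qquad|m_{r,p}|\le1/\operatorname{Im}\zeta_1 .\tag{10}$$

**Lemma 6.** *We have $m_{r,0}=\bar Yf_r$. For each $x\in\mathcal X_E$ there is a positive measure $\nu^x$ of mass $\bar Y$ such that $m_1(x,\zeta;\zeta)=\int(\zeta-t)^{-1}\nu^x(dt)$. Moreover,*
$$\nu^N:=\frac1{|\mathcal U|}\mathbb E\Big[Y\sum_{j:\,d_j\in\mathcal U}\nu_j\Big]\longrightarrow\sum_{x\in\mathcal X_E}\rho_x\nu^x\quad\text{weakly}.$$
*In particular, the full sequence $(\nu^N)$ is tight.*

*Proof.* The coefficient $m_{r,0}$ is the limit of
$$\frac1{|\mathcal U|}\int_{\min\mathcal U}^{\max\mathcal U+1}\mathbb E_{\mathbf x}[YF_r(\boldsymbol\zeta;t+\mathrm i)]\,dt .$$
Raise the contour to height $\theta\ell$, with $\theta>0$ fixed. The vertical sides contribute $O(\theta)$. On the new segment, $z/N\to E$ nontangentially, and the error in (2) is $O(\theta^{-3}N^{-1/8})$. By (6) and Lemma 3, the integrand tends uniformly to $\bar Yf_r$. Now let $\theta\to0$.

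Next, $F_1(\zeta;u+\zeta)$ is a diagonal entry of $(\zeta-H)^{-1}$ for a real symmetric matrix $H$. So $m_1(x,\zeta;\zeta)$ is the Cauchy transform of a positive measure. By (10), its mass is $\lim_{t\to\infty}\mathrm it\,m_1(x,\mathrm it;\mathrm it)=\bar Y$.

Finally, $F_1^j(\zeta;d_j+\zeta)$ is the Cauchy transform of $\nu_j$. Proposition 1 with $r=0$ gives convergence of both the Cauchy transform and the mass of $\nu^N$, which implies weak convergence. ∎

**Lemma 7.** *Fix $\mathbf x\in\mathcal X_E^r$ and $\boldsymbol\zeta\in\mathbb H^r$, and define*
$$\Phi(\zeta)=\sum_{x\in\mathcal X_E}\rho_x\,(\partial_{\zeta_{r+1}}m_{r+1})\big((\mathbf x,x),(\boldsymbol\zeta,\zeta);\zeta\big).$$
*For $p\ge1$ and $\eta>0$,*
$$2\pi \mathrm ip\;m_{r,p}(\mathbf x,\boldsymbol\zeta)=\int_{\mathbb R+\mathrm i\eta}e^{-2\pi \mathrm ip\zeta}\,\Phi(\zeta)\,d\zeta,\tag{11}$$
*and the integral converges absolutely.*

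*Proof.* Let $\phi$ be the vector associated with $F_r(\boldsymbol\zeta;u+z)$. Then $\partial_zF_r=-\sum_{j>r}\phi_j^2$. If $d_j=u-n$, then
$$-\phi_j^2=(\partial_{\zeta_{r+1}}F^j_{r+1})\big((\boldsymbol\zeta,z+n);d_j+z+n\big).$$
Apply Proposition 1 to the window $\mathcal U-n$. For fixed $n$, the contribution of these terms to $\partial_zm_r^N$ tends to $\Phi(z+n)$. Since $\|\phi\|\le C$, we also obtain $\sum_n|\Phi(z+n)|\le C$, uniformly on $\operatorname{Im}z=\eta$.

It remains to exclude a contribution from large $|n|$. Let $Q_u$ project onto the non-roots with $|d_j-u|>M$. We claim that
$$\lim_{M\to\infty}\limsup_N\operatorname*{avg}_{u\in\mathcal U}\mathbb E_{\mathbf x}\|Q_u\phi\|^2=0.\tag{12}$$
Let $\Pi_u$ be the spectral projection of $L^\circ$ onto $[u-M_0,u+M_0]$, with $M_0>2|z|+1$. The non-root part $\phi^\circ$ of $\phi$ solves
$$(L^\circ-u-z)\phi^\circ=\sum_{i\le r}\phi_ib_i-V\phi^\circ .$$
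For $M_0\le\ell$,
$$\operatorname*{avg}_{u\in\mathcal U}\frac{\mathbf 1(|\lambda-u|>M_0)}{|\lambda-u-z|^2}\le\frac C{M_0}\cdot\frac\ell{(\lambda-NE)^2+\ell^2}.$$
Thus (3) and the boundedness of $V\phi^\circ$ give $\operatorname{avg}\mathbb E\|(I-\Pi_u)\phi^\circ\|^2\le C/M_0$.

Let $d_j^\circ$ and $\nu_j^\circ$ refer to the graph without its roots, which is an ordinary sample of size $N-r$. Then
$$\|Q_u\Pi_u\phi^\circ\|^2\le C\|Q_u\Pi_u\|_F^2=C\sum_{j>r:\,|d_j-u|>M}\nu_j^\circ\{t:|d_j^\circ+t-u|\le M_0\}.$$
Each pair $(j,t)$ contributes for at most $2M_0+1$ values of $u$, and only if $|t|>M-M_0-r$. There are two cases.

- If $|d_j^\circ-NE|>2\kappa\ell$, a contribution requires $|t|\ge\kappa\ell/2$. By (1), these vertices contribute $O(M_0N^2/\ell^3)=o(1)$ to the average.
- The remaining vertices have their degrees in a window. By the tightness in Lemma 6, with $Y=1$, their averaged expected contribution tends to zero as $M\to\infty$, uniformly in $N$.

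Letting $N$, then $M$, then $M_0$ tend to infinity proves (12). Hence $\partial_zm_r=\sum_{n\in\mathbb Z}\Phi(z+n)$. Multiplying by $e^{-2\pi \mathrm ipz}$ and integrating over one period gives (11). ∎

### 3.4 Proof of Theorem 1

*Solving the recursion.* Define
$$\mathcal I(g)=\lim_{M\to\infty}\int_{\mathbb R+\mathrm i\eta}\frac{g(\zeta)}{(1-\mathrm i\zeta/M)^2}\,d\zeta .$$
For integrable $g$, this is the ordinary integral. If $g$ is bounded and holomorphic on $\operatorname{Im}\zeta\ge\eta$, closing the contour upward gives $\mathcal I(g)=0$. If $q\ge1$ and $g$ is bounded and holomorphic on $|\zeta|\ge\eta$, closing it downward gives
$$\mathcal I(e^{-2\pi \mathrm iq\zeta}g)=-\oint_{|\zeta|=\eta}e^{-2\pi \mathrm iq\zeta}g\,d\zeta,\tag{13}$$
because the residue at $-\mathrm iM$ is exponentially small.

Let $\mathcal T_q$ remove the last root of a function by
$$\mathcal T_qg=-\sum_{x\in\mathcal X_E}\rho_x\oint e^{-2\pi \mathrm iq\zeta}g((\mathbf x,x),(\boldsymbol\zeta,\zeta))\,d\zeta .$$
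We claim that, when all $\operatorname{Im}\zeta_i$ are large enough in terms of $r+p$,
$$m_{r,p}=\bar Y\sum_{s=0}^p\frac1{s!}\sum_{\substack{q_1+\dots+q_s=p\\q_i\ge1}}\mathcal T_{q_1}\cdots\mathcal T_{q_s}f_{r+s}.\tag{14}$$
The right side extends to a bounded holomorphic function when all $|\zeta_i|$ are large.

We use induction on $p$, for all $r$ at once. The case $p=0$ is Lemma 6. For $p\ge1$, insert the expansion (10) of $m_{r+1}$ into (11), with $\eta$ large. The modes of index at least $p$ contribute a bounded holomorphic function on $\operatorname{Im}\zeta\ge\eta$, which $\mathcal I$ annihilates. The induction hypothesis allows (13) to be applied to the other modes. Integrating by parts on the circle gives
$$p\,m_{r,p}=\sum_{q=1}^pq\,\mathcal T_qm_{r+1,p-q}=\bar Y\sum_{s=1}^p\frac1{(s-1)!}\sum_{q_1+\dots+q_s=p}q_1\,\mathcal T_{q_1}\cdots\mathcal T_{q_s}f_{r+s}.$$
By the symmetry of $f_{r+s}$, the factor $q_1$ may be replaced by $p/s$. This proves (14).

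*Identifying the Fourier coefficients.* For real $t$ we have $\mathcal I(e^{-2\pi \mathrm ik\zeta}/(\zeta-t))=-2\pi \mathrm i\,e^{-2\pi \mathrm ikt}$, with bounded convergence in $t$. Integrate this against $\nu^x$, and use Lemma 6, (10), (13) and (14). The modes of index at least $k$ again drop out, leaving
$$\int e^{-2\pi \mathrm ikt}\,\nu^x(dt)=\frac1{2\pi \mathrm i}\sum_{q=1}^k\oint e^{-2\pi \mathrm iq\zeta}m_{1,k-q}(x,\zeta)\,d\zeta=\bar Yc_k(x).$$
Taking $Y=1$ shows that $|c_k|\le1$.

Since $d_j$ is an integer, $\int e^{-2\pi \mathrm ikt}\nu_j(dt)=(e^{-2\pi \mathrm ikL_N})_{jj}$. The original subsequence was arbitrary. Thus, along the full sequence and for every regular $E$,
$$\frac1{2\ell}\mathbb E\Big[Y\sum_{j:\,|d_j-NE|\le\ell}(e^{-2\pi \mathrm ikL_N})_{jj}\Big]-\mathbb EY\sum_{x\in\mathcal X_E}\rho_xc_k(x)\longrightarrow0.\tag{15}$$

*Integrating over levels.* By approximation, we may take $\varphi$ bounded and Lipschitz on $\mathbb R$. By (1), the statistic in the theorem differs by $O(N^{-1/2})$ from
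$$Z=\frac1N\sum_j\varphi(d_j/N)\,(e^{-2\pi \mathrm ikL_N})_{jj}.$$
The first term of (15) is bounded in modulus by $\rho_N(E)=(2\ell)^{-1}\mathbb E\#\{j:|d_j-NE|\le\ell\}$. Proposition 1 gives $\rho_N\to\rho$ almost everywhere. Both are probability densities, so the convergence holds in $L^1$. We may therefore integrate (15) against $\varphi(E)\,dE$. For every weight, this gives
$$\mathbb E[YZ]-z_*\,\mathbb EY\to0,\qquad z_*=\int_0^1\varphi(d(x))c_k(x)\,dx .\tag{16}$$

*Convergence in probability.* Suppose two graphs differ in $n$ edges at one vertex. In both Laplacians, delete the off-diagonal entries in the row and column of that vertex. Each deletion has trace norm at most $2\sqrt N$. Apart from a $1\times1$ block, the resulting matrices differ by a diagonal matrix of trace norm $n$.

Duhamel's bound $\|e^{\mathrm iH}-e^{\mathrm iH'}\|_1\le\|H-H'\|_1$ and the Lipschitz property of $\varphi$ now show that $Z$ changes by at most $C(n+\sqrt N)/N$. So $\operatorname{Re}Z$ and $\operatorname{Im}Z$ are affine functions of weights. Applying (16) to these weights and to $Y=1$ yields $\mathbb EZ\to z_*$ and $\mathbb E|Z|^2\to|z_*|^2$. Hence $Z\to z_*$ in $L^2$.

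The case $k=0$ follows from (1) and the concentration of the degrees, and negative $k$ follow by conjugation. The Stone–Weierstrass theorem on $[0,1]\times\mathbb R/\mathbb Z$ gives the last assertion. ∎

## 4 Examples

### 4.1 The graphon $1-0.8xy$

This is the example simulated in [1]. The complement of its sample is a sample from $0.8xy$, with eigenvalues $0$ and $N-\lambda_j$ for $j\ge2$.

For the graphon $0.8xy$ we have $d(x)=0.4x$, and $T_W$ has rank one. Put
$$g(x)=2x\Big(1+x\log\frac{1-x}x+\mathrm i\pi x\Big).$$
Direct integration gives $\beta=g-0.8x^2(1+g)$. The Sherman–Morrison formula gives $\tau=-0.8x^2(1+g)/g$. Therefore
$$\sigma(x)=g(x)-0.8x^2\,\frac{(1+g(x))^2}{g(x)} .$$

Returning to $1-0.8xy$, the limiting mean of $e^{2\pi \mathrm i\lambda}$ at level $\mu=1-0.4x$ is $e^{2\pi \mathrm i\sigma(x)}$. The table evaluates this formula and is not a simulation.

| Level $\mu$ | 0.98 | 0.96 | 0.92 | 0.80 |
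|---|---|---|---|---|
| Circular mean of $\lambda\bmod1$ | 0.09 | 0.20 | 0.38 | 0.34 |
| Modulus of the mean of $e^{2\pi \mathrm i\lambda}$ | 0.89 | 0.64 | 0.19 | $2\cdot10^{-4}$ |

The bias is strong near the top of the spectrum and very faint in the middle.

### 4.2 Graphons with unitarily equivalent Laplacians

Let $s(x)=x-\frac12$, and for $|\theta|<\frac12$ let
$$W_\theta(x,y)=\tfrac12+\tfrac14(s(x)+s(y))+\theta s(x)s(y).$$

**Proposition 2.** *The graphons $W_\theta$ have the same degree function and unitarily equivalent Laplacians. Their limit laws in Theorem 1 are pairwise distinct. Hence the Laplacian spectrum of one sample distinguishes any two of them with probability tending to one.*

*Proof.* The degree function is $d=\frac12+\frac s4$. Let $Q$ project onto $\mathbf 1^\perp$. On that space $\mathcal L=QdQ-\theta\langle s,\cdot\rangle s$. The vector $s$ is cyclic there, since it generates all polynomials of mean zero.

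Put $v=4\omega-2$. The Schur complement and Sherman–Morrison formulas give
$$\gamma(v):=\langle s,(QsQ-v)^{-1}s\rangle=-v-\Big(\int_{-1/2}^{1/2}\frac{dt}{t-v}\Big)^{-1},\qquad\langle s,(\mathcal L-\omega)^{-1}s\rangle=\frac{4\gamma}{1-4\theta\gamma}.$$
The function $\gamma$ extends continuously to $\mathbb R$, with positive imaginary part exactly on $(-\frac12,\frac12)$. On each of the two remaining half-lines it is real and monotone, with $|\gamma|\le\frac12$. Thus $1-4\theta\gamma$ never vanishes. The spectral measure of $s$ is therefore equivalent to Lebesgue measure on $[\frac38,\frac58]$ for every $\theta$. Together with $\mathcal L\mathbf 1=0$, this proves the unitary equivalence.

Since $w_x=d(x)\mathbf 1+(\frac14+\theta s(x))s$, the function $\sigma$ is continuous on $(0,1)$. Using $\gamma(0)=\mathrm i/\pi$, we find
$$\sigma(\tfrac12)=-\frac12+\mathrm i\pi+\frac{\mathrm i}{4(\pi-4\mathrm i\theta)} .$$
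The last term is injective in $\theta$ and has modulus below $\frac12$. So the functions $c_1$ for two values of $\theta$ differ near $x=\frac12$. Theorem 1, with a suitable $\varphi$ supported near $\frac12$, separates the two laws. ∎

## 5 Conclusion and future work

Under (A), the fractional parts of the Laplacian eigenvalues have an explicit limit law. It depends on the graphon through the degree density, the edge probabilities between points of equal degree, and the boundary values $\tau_E$ and $\beta_E$.

Our proof gives no rate of convergence. It uses the randomness of the positions, so it does not cover the deterministic sampling considered in [1]. It also does not cover graphons with $d'=0$ on a set of positive measure. Finally, it would be interesting to decide whether the coefficients $c_k$ determine the diagonal $W(x,x)$ when $d$ is strictly monotone.
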